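# Perfect Information on a Credal Set: A Short Proof of Concavity, Endpoint Attainment, and the Envelope–Rule Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Iskandar recently described how the expected value of perfect information (EVPI) behaves on a compact convex set of probability measures. It is concave, and its minimum occurs at an extreme point. The Γ-maximin value of perfect information is never below that minimum, but it may be above the maximum. We give a short proof of this theorem in full generality, directly from the definitions. One tie-breaking argument produces the extreme minimizer, without appeal to Bauer's principle, the Krein–Milman theorem, or the Hahn–Banach theorem. The lower bound on the Γ-maximin value follows by shrinking the credal set to one measure. A separate short calculation shows that the Γ-maximin value is at most the number of actions times the largest classical EVPI, and that this factor is sharp.

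## 1. Introduction

A decision maker who must act under uncertainty may ask what it would be worth to learn the truth first. Under one probability measure, the answer is the EVPI. Evidence often supports a whole set of measures, called a credal set [1], and the question then has two readings.

One reading fixes a rule for acting and measures the gain under that rule. Here the rule is Γ-maximin [2], which judges an action by its smallest expected net benefit. The other reading computes the classical EVPI under each admissible measure and reports the range, called the fixed-measure envelope. Iskandar's main theorem [3, Theorem 1] locates the lower end of this envelope and compares the two readings. His proof is the only earlier one we know. It is short, but for general credal sets it delegates the endpoint statement to Bauer's minimum principle [4]. Our aim is a complete proof with fewer ingredients.

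The ideas we use have well-established sources. Concavity of the Bayes risk is classical [5], and our one-line proof of concavity is the one in [3]. Szaniawski [6] studied the value of perfect information under maximin and related criteria. Selecting an extreme point by successive optimization goes back to Krein and Milman [7]; see also Artstein [8]. Bauer [4] and Fan [9] allowed general point-separating families of functions in place of linear functionals. Our endpoint argument combines these two classical devices. Our example is the one that Mastin, Jaillet and Chin [10, Section 3.3] used to separate deterministic from randomized minimax regret. With two actions, it is Iskandar's example after relabeling and an affine change of payoffs.

Section 2 fixes the definitions. Section 3 proves the theorem and then bounds the size of the gap. Section 4 compares the proof with the earlier one.

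## 2. Perfect information on a credal set

### 2.1 The value under one measure

Let $\mathcal A$ be a finite set of at least two actions. Each action $a$ has a bounded measurable net benefit $\mathrm{NB}_a$ on a measurable space $\Theta$. Put $M=\max_a \mathrm{NB}_a$. For a probability measure $P$ on $\Theta$,

$$
\mathrm{EVPI}(P)=\mathbb E_P[M]-\max_{a\in\mathcal A}\mathbb E_P[\mathrm{NB}_a]. \tag{1}
$$

### 2.2 The rule-specific value and the envelope

For a nonempty set $\mathcal P$ of probability measures, the Γ-maximin, or lower-expectation, value of perfect information is

$$
\mathrm{EVPI}^{\mathrm{LE}}_{\mathcal P}
=\inf_{P\in\mathcal P}\mathbb E_P[M]-\max_{a\in\mathcal A}\,\inf_{P\in\mathcal P}\mathbb E_P[\mathrm{NB}_a]. \tag{2}
$$

As in [3], actions are not randomized. When $\mathcal P$ has one element, (2) reduces to (1). The envelope has endpoints

$$
\underline{\mathrm{EVPI}}=\inf_{P\in\mathcal P}\mathrm{EVPI}(P),
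\qquad
\overline{\mathrm{EVPI}}=\sup_{P\in\mathcal P}\mathrm{EVPI}(P).
$$

## 3. Structure of the EVPI functional

We keep the standing assumptions of [3]. The credal set $\mathcal P$ is nonempty, compact and convex in a locally convex space of signed measures. The maps $P\mapsto\mathbb E_P[M]$ and $P\mapsto\mathbb E_P[\mathrm{NB}_a]$ are continuous. A finitely generated credal set meets these conditions in the total-variation norm.

As usual, and as the appeal to Bauer's principle in [3] requires, locally convex spaces are Hausdorff. Thus a vector on which every continuous seminorm vanishes is zero. A member of $\mathcal P$ is *extreme* if it is not the midpoint of two distinct members, or equivalently, if it does not lie strictly between two distinct members.

### 3.1 Concavity, the lower endpoint, and the gap

**Theorem 1 (Iskandar [3]).** *The standing assumptions imply the following.*

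**(a)** (Concavity.) *The functional $\mathrm{EVPI}$ is concave on $\mathcal P$.*

**(b)** (Lower endpoint.) *Some extreme point of $\mathcal P$ minimizes $\mathrm{EVPI}$. In particular, for $\mathcal P=\operatorname{conv}\{G_1,\dots,G_K\}$,*

$$
\underline{\mathrm{EVPI}}=\min_{1\le k\le K}\mathrm{EVPI}(G_k).
$$

**(c)** (Gap.) *Every model satisfies $\mathrm{EVPI}^{\mathrm{LE}}_{\mathcal P}\ge\underline{\mathrm{EVPI}}$. Some models satisfy $\mathrm{EVPI}^{\mathrm{LE}}_{\mathcal P}>\overline{\mathrm{EVPI}}$, so the rule-specific value can fall outside the envelope.*

**Proof.** (a) By (1),

$$
\mathrm{EVPI}(P)=\min_{a\in\mathcal A}\mathbb E_P[M-\mathrm{NB}_a]. \tag{3}
$$

A finite minimum of continuous affine functions is continuous and concave.

(b) We minimize EVPI and then break ties. Well-order the continuous concave real functions on $\mathcal P$ as $(h_i)$, starting with $h_0=\mathrm{EVPI}$. Let $F_i$ be the set of minimizers of $h_i$ among the members of $\mathcal P$ that lie in every earlier $F_j$. Nested nonempty compact sets have a nonempty compact intersection. Hence, inductively, each $F_i$ is nonempty and compact, and all the $F_i$ share a point $P^*$. This point minimizes EVPI because it lies in $F_0$.

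Suppose $P^*=\tfrac12(Q+R)$ with $Q,R\in\mathcal P$. If $Q$ and $R$ lie in $F_j$ for all $j<i$, then minimality and concavity give

$$
\min\{h_i(Q),h_i(R)\}\ \ge\ h_i(P^*)\ \ge\ \tfrac12\bigl(h_i(Q)+h_i(R)\bigr).
$$

So $h_i(Q)=h_i(R)=h_i(P^*)$, and $Q,R\in F_i$. By induction, this holds for every $i$. For any continuous seminorm $p$, one of the $h_i$ is $P\mapsto-p(P-Q)$, and therefore $p(R-Q)=0$. Thus $Q=R$, and $P^*$ is extreme. The last assertion follows because an extreme point of $\operatorname{conv}\{G_1,\dots,G_K\}$ must be one of the $G_k$.

(c) Let $P^\circ$ minimize $\mathbb E_P[M]$ on $\mathcal P$. Shrinking $\mathcal P$ to $\{P^\circ\}$ leaves the first term of (2) unchanged and can only increase the subtracted term. Hence

$$
\mathrm{EVPI}^{\mathrm{LE}}_{\mathcal P}\ \ge\ \mathrm{EVPI}(P^\circ)\ \ge\ \underline{\mathrm{EVPI}}. \tag{4}
$$

For the second claim, take $\mathcal A=\Theta=\{1,\dots,n\}$ with $n\ge2$, admit all probability measures, and set $\mathrm{NB}_a=-\mathbf 1_{\{a\}}$. Then $M=0$ and every action has worst-case expectation $-1$, so $\mathrm{EVPI}^{\mathrm{LE}}_{\mathcal P}=1$. But (3) gives $\mathrm{EVPI}(P)=\min_aP(\{a\})\le 1/n$ for every $P$. ∎

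**Remark 1 (What part (b) must contain).** When all net benefits are zero, part (b) says exactly that $\mathcal P$ has an extreme point. Any proof in this generality must therefore establish that fact or cite it. The tie-breaking is needed only for this general statement. The generator formula alone follows by exchanging minima in (3), since an affine function on a convex hull is minimized at a generator:

$$
\min_{P\in\mathcal P}\min_a\mathbb E_P[M-\mathrm{NB}_a]
=\min_a\min_k\mathbb E_{G_k}[M-\mathrm{NB}_a]
=\min_k\mathrm{EVPI}(G_k).
$$

**Remark 2 (A witness for the lower bound).** Inequality (4) names an admissible measure whose classical EVPI is at most the rule-specific value. Any measure that is least favorable to a fully informed decision maker will do.

### 3.2 A sharp bound on the overshoot

The proof of Theorem 1 is complete. We add that its example gives the largest possible ratio for a given number of actions. The argument adapts the scenario averaging of [10, Theorem 3], which is credited there to Aissi and coauthors. We average one worst-case measure per action.

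**Proposition 1 (Sharp overshoot factor).** *Under the standing assumptions,*

$$
\mathrm{EVPI}^{\mathrm{LE}}_{\mathcal P}\ \le\ |\mathcal A|\cdot\overline{\mathrm{EVPI}}.
$$

*For each number of actions, no smaller factor is valid in all models.*

**Proof.** Put $n=|\mathcal A|$. For each action $a$, let $P_a$ minimize $\mathbb E_P[\mathrm{NB}_a]$ on $\mathcal P$. Let $\bar P=\frac1n\sum_aP_a$, which belongs to $\mathcal P$. For every $a$,

$$
\mathrm{EVPI}^{\mathrm{LE}}_{\mathcal P}
\ \le\ \mathbb E_{P_a}[M]-\mathbb E_{P_a}[\mathrm{NB}_a]
\ \le\ n\,\mathbb E_{\bar P}[M-\mathrm{NB}_a].
$$

The first inequality comes from (2). The second holds because $M-\mathrm{NB}_a\ge0$ and $P_a\le n\bar P$. Minimizing over $a$ and using (3) gives $\mathrm{EVPI}^{\mathrm{LE}}_{\mathcal P}\le n\,\mathrm{EVPI}(\bar P)\le n\,\overline{\mathrm{EVPI}}$.

In the example of Theorem 1(c), the rule-specific value is $1$ and the uniform measure attains $\overline{\mathrm{EVPI}}=1/n$. So equality can occur. ∎

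## 4. Discussion

### 4.1 What becomes simpler

For part (b), the proof in [3] uses two arguments: Jensen's inequality for finitely generated sets, and Bauer's principle in general. The standard proof of that principle introduces extreme subsets. It checks that minimizer sets are extreme, and that extremality is transitive and survives intersections. It then obtains a minimal compact extreme subset by Zorn's lemma and reduces it to a point by Hahn–Banach separation (see [11, Lemma 19.1.1] for this step). The proof above replaces this chain with one induction on one displayed inequality. Because ties are broken with concave functions, EVPI can itself be the first criterion. The seminorms that define the topology then separate points, so no separation theorem is needed.

For the inequality in part (c), the proof in [3] passes through the auxiliary game value $\inf_P\max_a\mathbb E_P[\mathrm{NB}_a]$. It proves a max–min inequality and then compares a difference of infima with the infimum of a difference. Here one comparison with a singleton credal set suffices. For the overshoot, the calculation of the whole envelope is replaced by the fact that the smallest of $n$ probabilities summing to one is at most $1/n$.

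### 4.2 Limitations

Part (a) is unchanged. The argument for part (b) is a compact arrangement of classical ideas, and we claim no new extreme-point principle. For a reader who takes Bauer's principle for granted, the saving lies mainly in part (c).

The well-ordering uses the axiom of choice, as does the standard proof of Bauer's principle. Remark 1 avoids it for finitely generated sets. Bachir [12] avoids Zorn's lemma for metrizable sets, but Theorem 1 does not assume metrizability. We do not revisit the separate results of [3] on partial and sample information.

### 4.3 Conclusion

The structural theorem for EVPI follows from writing EVPI as a minimum of expected regrets, breaking ties among its minimizers, and comparing the credal set with one of its members. The Γ-maximin value always lies between $\underline{\mathrm{EVPI}}$ and $|\mathcal A|\cdot\overline{\mathrm{EVPI}}$.
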